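\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\proj}{proj}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\title{Robustness via Lexicographic Objectives:\\ a Correction and an Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Jarne Ornia, Romao, Hammond, Mazo and Abate states that Lexicographically Robust Policy Gradient (LRPG) converges to a policy that minimises a robustness loss within a tolerance of optimal utility. We show that this theorem is \emph{false}, even for tabular policies and after repairing two apparent misprints, so it has no proof at full strength. We then give an elementary proof of a corrected statement. With an irreducible design kernel, tabular LRPG converges almost surely to an exactly optimal policy, which is the optimal policy nearest to its own disturbed version. The limit is a global minimiser of the robustness loss if and only if some optimal policy is constant. The same authors' theorem on policy inclusions is true, and we derive it in full from a single identity.
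\end{abstract}

\section{Introduction}
Suppose that a controller is learned in a simulator and then deployed with unreliable sensors. With no model of the sensor noise, one can still disturb the observations artificially during training and ask the policy to react as little as possible. This request competes with the reward, so one would like to know whether learning still converges, and to which policy.

\paragraph{Lexicographically Robust Policy Gradient (LRPG)} \citet{JO} rank the two goals, placing utility first and robustness second. Their main theorem (Claim~\ref{cl} below) asserts that the resulting iteration solves this ranked problem. Their argument treats the tabular robustness update by stochastic approximation with non-expansive maps \citep{Borkar}. It then joins this update to the utility update through invexity and the multi-timescale Lagrangian theorem of \citet{Skalse}. We know of no other proof, and of no earlier correction.

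\paragraph{Previous Work} For \emph{tabular policy gradient}, we use the performance difference identity of \citet{KL}, a form of gradient domination \citep{Agarwal}, and the bound on suboptimal actions in \citet[Lemma 2.5]{Liu}. All three are proved again below. \citet{HPMD} show that a vanishing regulariser selects among optimal policies. \citet{LW} deduce convergence of policies from summable value errors, and we make a similar use of summability. In \emph{stochastic optimisation}, the Moreau envelope was introduced as a Lyapunov function by \citet{DD}, and both of our Lyapunov functions follow their idea. On the set of optimal policies, LRPG is a noisy version of \emph{projected consensus} \citep{NOP}. Tracking the largest distance to a reference is standard there, also with state-dependent weights \citep{SJH}. Our first counterexample adapts the two-state example of \citet{TVR}.

\paragraph{Contributions} Since the original statement cannot be proved, we determine what survives of it.
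\begin{itemize}
\item We refute the convergence theorem with examples on two and three states (Proposition~\ref{prop:false}).
\item We prove that tabular LRPG converges with noisy gradients, and identify its limit (Theorem~\ref{thm:main}). In this setting we obtain the printed conclusion on exactly the instances where it is true (Corollary~\ref{cor:iff}). The proof needs no limiting differential equation, invexity, duality or multi-timescale convergence theorem.
\item We give a short proof of the Policy Inclusions theorem (Theorem~\ref{thm:inc}). It covers the non-convexity assertion, for which \citet{JO} give no argument.
\end{itemize}

\subsection{Preliminaries}
\paragraph{Notation} The simplex over a finite set $A$ is $\Delta(A)$. Norms $|\cdot|$, inner products $v\cdot w$ and projections are Euclidean, for matrices as well as vectors. The letters $c,C$ denote positive constants that depend only on the data of the problem and may change between occurrences. We write $\E_t$ for expectation given the history $\mathcal F_t$ before update $t$. For adapted sequences,
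\[
A_t\preceq B_t \qquad\text{means}\qquad \sum_t\max\{A_t-B_t,0\}<\infty\quad\text{a.s.}
\]
The learning rates $\beta^1_t,\beta^2_t,\eta_t\in[0,1]$ are deterministic and square-summable, with infinite sums.

\paragraph{Standard Results} Besides Bellman's optimality equation and Brouwer's fixed point theorem, we use two facts.
\begin{itemize}
\item[(RS)] If $Z_t,Y_t\ge0$ are adapted and $\E_tZ_{t+1}\preceq Z_t-Y_t$, then almost surely $Z_t$ converges and $\sum_tY_t<\infty$ \citep{RS}.
\item[(M)] A square-integrable martingale converges almost surely if the conditional variances of its increments have an almost surely finite sum \citep[Section 12.13]{Williams}.
\end{itemize}

\section{Observational Robustness and the Convergence Claim}
We follow the model of \citet{JO}. An MDP has finite sets $X$ of states and $U$ of actions, an initial distribution $\mu_0$ and a discount $0<\gamma<1$. A policy $\pi\in\Pi=\Delta(U)^X$ is a matrix with rows $\pi(x)$. It has transition matrix $P_\pi$, value functions $V^\pi$ and $Q^\pi$, utility $J(\pi)=\mu_0\cdot V^\pi$, and discounted occupancy $d_\pi^\top=\mu_0^\top(I-\gamma P_\pi)^{-1}$. The maximum $J^*$ of $J$ is attained on the set $\Pi^*$.

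\begin{assumption}\label{as:erg}
Every $P_\pi$ is irreducible and aperiodic.
\end{assumption}
This is assumed throughout, as in the original work. Let $\mu_\pi$ be the stationary distribution of $P_\pi$. By Cramer's rule and compactness, $\mu_\pi$, $d_\pi$ and $Q^\pi$ are Lipschitz in $\pi$, and all entries of $\mu_\pi$ and $d_\pi$ are at least $c$.

A noise kernel is a row-stochastic matrix $T$, where $T_{xy}$ is the probability of observing $y$ in state $x$. It turns $\pi$ into the disturbed policy $T\pi$. The robustness regret and the noise disadvantage are
\[
\rho(\pi,T)=J(\pi)-J(T\pi),\qquad D^\pi(x,T)=Q^\pi(x)\cdot(\pi-T\pi)(x).
\]
Let $\overline\Pi$ be the set of \emph{constant} policies, those with all rows equal, and put
\[
\Pi_T=\{\pi:T\pi=\pi\},\qquad \Pi_D=\{\pi:D^\pi(\cdot,T)=0\},\qquad \Pi_0=\{\pi:\rho(\pi,T)\le0\}.
\]
Policies in $\Pi_0$ are called maximally robust.

LRPG takes a parameterised policy $\pi_\theta$, $\theta\in\Theta$, a primary objective $K_1$ with gradient estimates $G_t$, and a design kernel $\tilde T$. Its robustness loss, and the direction used in place of the gradient of that loss, are
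\begin{align*}
K_{\tilde T}(\theta)&=\frac12\sum_x\mu_{\pi_\theta}(x)\,|(\pi_\theta-\tilde T\pi_\theta)(x)|^2,\\
N_t(\theta)&=\sum_{x,u}\mu_{\pi_\theta}(x)\big(\pi_\theta(x,u)-\pi_\theta(y_{t,x},u)\big)\nabla_\theta\pi_\theta(x,u),
\end{align*}
where $y_{t,x}$ is a fresh sample from row $x$ of $\tilde T$. The iteration is
\begin{equation}\label{eq:lrpg}
\theta_{t+1}=\proj_\Theta\big[\theta_t+a_tG_t\pm b_tN_t(\theta_t)\big],\qquad a_t=\beta^1_t+\lambda_t\beta^2_t,\quad b_t=\beta^2_t.
\end{equation}
The multiplier $\lambda_t\ge0$ obeys $\lambda_{t+1}=\max\{0,\lambda_t+\eta_t(\hat k_1-\epsilon_t-K_1(\theta_t))\}$, where $\hat k_1$ estimates the optimal value $K_1^*$ and $\epsilon_t$ is a tolerance.

\begin{claim}[{\citealp[Section 4.1]{JO}}]\label{cl}
Let $\Pi_{\tilde T}=\overline\Pi$ and $\epsilon>0$. Suppose that projected ascent along $G_t$ alone converges a.s.\ to an optimum $\theta^*$ of $K_1$. Then \eqref{eq:lrpg} converges a.s.\ to a minimiser $\theta^\epsilon$ of $K_{\tilde T}$ on $\Theta'$ with $K_1^*\ge K_1(\theta^\epsilon)-\epsilon$. Here $\Theta'$ is all of $\Theta$ for a global optimum $\theta^*$, and is a compact neighbourhood of $\theta^*$ for a local one.
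\end{claim}
Two details appear to be misprints. The iteration is printed with the sign $+$, although descent requires $-$. Also, the side condition is vacuous when $K_1^*$ is the global maximum. We therefore distinguish the \emph{printed} conclusion from the \emph{constrained} one, in which $\theta^\epsilon$ minimises $K_{\tilde T}$ on $\{\theta\in\Theta':K_1(\theta)\ge K_1^*-\epsilon\}$.

\begin{problem}
Decide whether Claim~\ref{cl} holds under any of these readings, and find the limit of LRPG.
\end{problem}

\section{Characterisation of Robust and Optimal Policies}
For any two policies, the Bellman equations give
\[
\big((I-\gamma P_{\pi'})(V^{\pi'}-V^\pi)\big)(x)=Q^\pi(x)\cdot(\pi'-\pi)(x).
\]
Multiplying by $d_{\pi'}^\top$ yields the performance difference identity
\begin{equation}\label{eq:pd}
J(\pi')-J(\pi)=\sum_xd_{\pi'}(x)\,Q^\pi(x)\cdot(\pi'-\pi)(x).
\end{equation}
Both results of this section follow from it. In examples, the actions are $u_1,u_2$ and we describe a policy by the numbers $z_x=\pi(x,u_1)$.

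\begin{theorem}[Policy Inclusions; \citealp{JO}]\label{thm:inc}
For every kernel $T$ we have $\overline\Pi\subseteq\Pi_T\subseteq\Pi_D\subseteq\Pi_0$. The first two sets are always convex, while the last two can fail to be.
\end{theorem}
\begin{proof}
An average of equal rows is that same row, which gives the first inclusion. The second is immediate from the definition of $D^\pi$. The third follows from \eqref{eq:pd} with $\pi'=T\pi$, which reads
\[
\rho(\pi,T)=\sum_xd_{T\pi}(x)\,D^\pi(x,T).
\]
The first two sets are cut out of $\Pi$ by linear equations, so they are convex.

For the last assertion take two states, both observed as state $2$. State $1$ pays nothing, and leads to state $2$ with probability $3/4$ under $u_1$ and $1/4$ under $u_2$. State $2$ pays $1$ for $u_1$ and $-1$ for $u_2$, and its successor is uniform. Then $W=V^\pi(2)-V^\pi(1)$ solves $W=2z_2-1+\gamma(1-2z_1)W/4$, so it has the sign of $2z_2-1$. Moreover $D^\pi(1,T)=\gamma(z_1-z_2)W/2$ and $D^\pi(2,T)=0$. Hence $z=(1,1)$ and $z=(1,\frac12)$ lie in $\Pi_D\subseteq\Pi_0$, while their midpoint has $\rho>0$.
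\end{proof}
The inclusions hold by the same proof for $\gamma=0$, and for general action spaces with bounded rewards.

We turn to optimal policies. Since $d_\pi$ is Lipschitz, \eqref{eq:pd} shows that the matrix $\nabla J(\pi)$ with rows $d_\pi(x)Q^\pi(x)$ satisfies, for some $L>0$,
\begin{equation}\label{eq:smooth}
|J(\pi')-J(\pi)-\nabla J(\pi)\cdot(\pi'-\pi)|\le L|\pi'-\pi|^2.
\end{equation}
Let $V^*,Q^*$ be the optimal value functions, and write
\[
f=J^*-J,\qquad U_x=\argmax_uQ^*(x,u),\qquad \pi^\circ=\proj_{\Pi^*}\pi.
\]

\begin{proposition}\label{prop:sharp}
We have $\Pi^*=\prod_x\Delta(U_x)$, and every $\pi\in\Pi$ satisfies:
\begin{enumerate}
\item[(i)] $|\pi-\pi^\circ|\le Cf(\pi)$;
\item[(ii)] if $\pi\notin\Pi^*$, then $\nabla J(\pi)\cdot(\pi'-\pi)\ge c|\pi'-\pi|$ for some policy $\pi'\ne\pi$;
\item[(iii)] $|\nabla J(\pi)(x)\cdot(\pi-q)(x)|\le Cf(\pi)$ for all $x\in X$ and $q\in\Pi^*$.
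\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:pd}, $f(\pi)=\sum_{x,u}d_\pi(x)\pi(x,u)(V^*(x)-Q^*(x,u))$. This lies between two positive multiples of $\sum_x\sum_{u\notin U_x}\pi(x,u)$, which identifies $\Pi^*$ and proves (i).

For (ii), apply \eqref{eq:pd} with $\pi'=\pi^\circ$. The weights sum to $1/(1-\gamma)$, so some $x$ has $Q^\pi(x)\cdot(\pi^\circ-\pi)(x)\ge(1-\gamma)f(\pi)$. Replace row $x$ of $\pi$ by $\pi^\circ(x)$, and use $d_\pi(x)\ge c$ and (i).

The inner product in (iii) is Lipschitz in $\pi$, uniformly in $q$. It vanishes on $\Pi^*$, where $Q^\pi=Q^*$. So (iii) follows from (i).
\end{proof}

\section{Convergence under Lexicographic Objectives}
\subsection{Counterexamples}
\begin{proposition}\label{prop:false}
Claim~\ref{cl} is false for either sign in \eqref{eq:lrpg}, for both the printed and the constrained conclusion, and for every $\epsilon>0$. With $K_1=J$ and exact gradients $G_t$, it fails A) for all learning rates, with a linear parameterisation, and B) whenever $\beta_t^2\le\beta_t^1$ for large $t$, with the tabular parameterisation $\pi_\theta=\theta\in\Pi$.
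\end{proposition}
\begin{proof}
A) Take two states, zero reward, and the kernel $\tilde T$ that swaps the states. Draw every successor state from $(\kappa,1-\kappa)$. Let $z_1=\frac12+\theta$ and $z_2=\frac12+2\theta$ on $\Theta=[-\frac14,\frac14]$. Every parameter is globally optimal, so the hypotheses hold. We compute
\[
K_{\tilde T}(\theta)=\theta^2,\qquad N_t(\theta)=-2\kappa\theta+4(1-\kappa)\theta.
\]
Choose $\kappa=\frac12$ for the sign $+$ and $\kappa=\frac56$ for the sign $-$. In both cases $\theta_{t+1}=\proj_\Theta[(1+b_t)\theta_t]$. From any non-zero start, the iterates converge to an endpoint of $\Theta$. There $K_{\tilde T}$ is largest, whereas it vanishes at the optimal parameter $0$.

B) Take three states, uniform initial and successor states, and $\gamma=\frac23$. Pay $2$ for $u_1$ in state $1$ and for $u_2$ in state $2$, and nothing otherwise. Then $J=2z_1+2(1-z_2)$, the optimal policies are $(1,0,z_3)$, and projected ascent reaches one in finite time. Let $\tilde T$ be the cycle $1\to2\to3\to1$. With indices modulo $3$, iteration \eqref{eq:lrpg} becomes
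\[
z_x\leftarrow\proj_{[0,1]}\Big[z_x+a_tg_x\pm\frac{b_t}3(z_x-z_{x+1})\Big],\qquad g=(1,-1,0).
\]
Once $b_t\le a_t$, the coordinates $z_1$ and $z_2$ move towards $1$ and $0$ by at least $\frac23a_t$ per step until they arrive, and then they stay. From then on, each step multiplies $1-z_3$ by $1\pm b_t/3$ and caps it at $1$. Hence $z_3$ tends to $0$ or $1$ from every start. On the optimal policies, however,
\[
K_{\tilde T}(1,0,z_3)=\tfrac23\big(1-z_3(1-z_3)\big).
\]
The limit has loss $\frac23$, while the optimal policy $(1,0,\frac12)$ has loss $\frac12$. It is not even a local minimiser on $\Pi^*$.
\end{proof}

\begin{remark}
The original argument fails where it combines the two updates. The theorem of \citet{Skalse} concerns the gradients of objectives of a common form, whereas the mean of $N_t$ is in general not the gradient of $K_{\tilde T}$. Nor is invexity preserved by sums: $\theta+\theta^3$ and $-\theta$ are invex on $\mathbb R$, but $\theta^3$ is not.
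\end{remark}

\subsection{Tabular LRPG}
We now take $K_1=J$, the descent sign, and the tabular parameterisation, which is the one analysed in the original proof. Iteration \eqref{eq:lrpg} becomes
\begin{equation}\label{eq:tab}
\pi_{t+1}=\proj_\Pi[\pi_t+a_tG_t+b_tH_t],\qquad H_t(x)=\mu_{\pi_t}(x)\big(\pi_t(y_{t,x})-\pi_t(x)\big).
\end{equation}
Thus $\E_tH_t=H(\pi_t)$, where $H$ is the Lipschitz map $H(\pi)(x)=\mu_\pi(x)(\tilde T\pi-\pi)(x)$.

\begin{assumption}\label{as:rates}
The multiplier $\lambda_t\ge0$ is $\mathcal F_t$-measurable, $\beta^2_t/\beta^1_t\to0$, and almost surely
\[
\sum_ta_t^2<\infty,\qquad \E_t|G_t|^2\le C,\qquad \sum_ta_t|\E_tG_t-\nabla J(\pi_t)|<\infty.
\]
\end{assumption}
The separation of rates is also required by \citet{Skalse}. The condition $\sum_ta_t^2<\infty$ holds if the multiplier is bounded. It also holds if $\beta_t^2=O(1/t)$ and $\hat k_1,\epsilon_t$ are bounded, by Hardy's inequality $\sum_t(t^{-1}\sum_{k\le t}\eta_k)^2\le4\sum_t\eta_t^2$. We use nothing else about $\lambda_t$.

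\paragraph{Proposed approach} We first show that the accumulated utility gap is finite, so that the utility update becomes a summable error. What remains is an averaging process, which obeys a maximum principle. Every estimate starts from one inequality. The projection acts row by row and is non-expansive, so expanding a square gives, for each $x$ and any $\mathcal F_t$-measurable $q_t\in\Pi$,
\begin{equation}\label{eq:step}
\E_t|(\pi_{t+1}-q_t)(x)|^2\preceq|(\pi_t-q_t)(x)|^2+2\big(a_t\nabla J(\pi_t)+b_tH(\pi_t)\big)(x)\cdot(\pi_t-q_t)(x).
\end{equation}
When $q_t$ is defined as a minimiser, we take the lexicographically first one, which is a measurable choice.

\begin{proposition}[Optimality]\label{prop:opt}
Under Assumption~\ref{as:rates}, for any kernel $\tilde T$, almost surely $\sum_ta_tf(\pi_t)<\infty$ and $f(\pi_t)\to0$.
\end{proposition}
\begin{proof}
Let $\Phi(\pi)=\min_{q\in\Pi}\{f(q)+2L|q-\pi|^2\}$. Let $q_t$ attain $\Phi(\pi_t)$, and put $g_t=J(q_t)-J(\pi_t)$. Comparison with $q=\pi_t$ gives $g_t\ge2L|q_t-\pi_t|^2$. By \eqref{eq:smooth}, it follows that $\nabla J(\pi_t)\cdot(q_t-\pi_t)\ge g_t/2$. We also have
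\begin{equation}\label{eq:gain}
f(\pi_t)+|q_t-\pi_t|\le Cg_t.
\end{equation}
Indeed, if $q_t$ is optimal, then $q_t=\pi_t^\circ$ and $g_t=f(\pi_t)$, so Proposition~\ref{prop:sharp}(i) applies. Otherwise, first-order optimality of $q_t$ along the direction given by Proposition~\ref{prop:sharp}(ii) forces $4L|q_t-\pi_t|\ge c$. Then $g_t\ge c^2/(8L)$, while the left side of \eqref{eq:gain} is bounded.

Use $q_t$ as a competitor for $\Phi(\pi_{t+1})$ and sum \eqref{eq:step} over $x$. Since $b_t/a_t\to0$,
\[
\E_t\Phi(\pi_{t+1})\preceq\Phi(\pi_t)-(2La_t-Cb_t)g_t\preceq\Phi(\pi_t)-ca_tf(\pi_t).
\]
By (RS), $\Phi(\pi_t)$ converges and $\sum_ta_tf(\pi_t)<\infty$. The limit is $0$, because $0\le\Phi\le f$ and $\sum_ta_t=\infty$. Hence $f(q_t)\to0$ and $|q_t-\pi_t|\to0$, so $f(\pi_t)\to0$.
\end{proof}
By Proposition~\ref{prop:sharp}(iii), the utility term now drops out of \eqref{eq:step} whenever $q_t\in\Pi^*$:
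\begin{equation}\label{eq:slow}
\E_t|(\pi_{t+1}-q_t)(x)|^2\preceq|(\pi_t-q_t)(x)|^2+2b_tH(\pi_t)(x)\cdot(\pi_t-q_t)(x).
\end{equation}
The candidates for the limit form the set
\[
S=\{p\in\Pi^*:p=\proj_{\Pi^*}\tilde Tp\},
\]
which is non-empty by Brouwer's theorem.

\begin{proposition}[Maximum Principle]\label{prop:max}
Under Assumption~\ref{as:rates}, for any kernel $\tilde T$, almost surely the following holds for all $p\in S$. There are a limit point $\pi\in\Pi^*$ of $(\pi_t)$ and a state $x$ such that the rows $(\pi-p)(y)$, for $y=x$ and all $y$ reachable from $x$ under $\tilde T$, are equal and have norm
\[
M=\limsup_t\,\max_y|(\pi_t-p)(y)|.
\]
\end{proposition}
\begin{proof}
Fix a vertex $q$ of $\Pi^*$ and a state $x$. The increments of $|(\pi_t-q)(x)|^2$ have conditional variance at most $C(a_t^2+b_t^2)$. By \eqref{eq:slow} and (M), almost surely
\begin{equation}\label{eq:path}
|(\pi_t-q)(x)|^2-|(\pi_s-q)(x)|^2\le2\sum_{k=s}^{t-1}b_kH(\pi_k)(x)\cdot(\pi_k-q)(x)+o(1)
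\end{equation}
as $s\to\infty$, uniformly in $t\ge s$. The left side and the sum are affine in $q$, so \eqref{eq:path} holds uniformly over all $q\in\Pi^*$ and $x\in X$. Fix a sample path with this property and with $f(\pi_t)\to0$. All its limit points lie in $\Pi^*$.

Take any limit point $\pi=\lim_n\pi_{t_n}$ and any state $x$ such that $\delta=\pi-p$ has $|\delta(x)|=M$. Such a pair exists by compactness. We show that
\[
h:=H(\pi)(x)\cdot\delta(x)\ge0.
\]
Given $\tau>0$, choose $s_n\to\infty$ with $\sum_{k=s_n}^{t_n-1}b_k\to\tau$. For $s_n\le k\le t_n$, apply \eqref{eq:path} to every row, from time $k$ to time $t_n$, with $q=\pi_k^\circ$. This gives $|\pi_k-\pi|\le C\sqrt\tau+o(1)$, uniformly in $k$. Now apply \eqref{eq:path} from $s_n$ to $t_n$ with $q=p$. By the definition of $M$, the left side has non-negative lower limit. So $0\le2\tau(h+C\sqrt\tau)$, and letting $\tau\to0$ gives $h\ge0$.

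Since $p(x)$ is the projection of $(\tilde Tp)(x)$ onto $\Delta(U_x)$, we have $(\tilde Tp-p)(x)\cdot\delta(x)\le0$. Subtracting this from $h/\mu_\pi(x)\ge0$ leaves $(\tilde T\delta-\delta)(x)\cdot\delta(x)\ge0$, that is,
\[
\sum_y\tilde T_{xy}\,\delta(y)\cdot\delta(x)\ge M^2.
\]
All rows of $\delta$ have norm at most $M$, so $\delta(y)=\delta(x)$ whenever $\tilde T_{xy}>0$. The argument now applies to each such $y$, with the same $\pi$, and we conclude by induction along paths.
\end{proof}

\begin{theorem}[Convergence of LRPG]\label{thm:main}
Let $\tilde T$ be irreducible and let Assumptions~\ref{as:erg} and~\ref{as:rates} hold. Then iteration \eqref{eq:tab} converges almost surely to a policy $\pi_\infty$ with
\[
J(\pi_\infty)=J^*,\qquad \pi_\infty=\proj_{\Pi^*}\tilde T\pi_\infty.
\]
If some optimal policy is constant, then $\pi_\infty$ is constant.
\end{theorem}
\begin{proof}
Let $U_*=\bigcap_xU_x$, so that the constant optimal policies correspond to the points of $\Delta(U_*)$. By irreducibility, all rows of $\pi-p$ in Proposition~\ref{prop:max} are equal, and so they are supported on $U_*$. If $U_*$ is empty, then $M=0$ and $\pi_t\to p\in S$, as required.

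Otherwise, take for $p$ a constant optimal policy. Then some limit point of $(\pi_t)$ is constant, with row $v_\infty\in\Delta(U_*)$. It remains to show that the whole sequence converges to this point.

Let $\nu>0$ be the stationary distribution of $\tilde T$. For $m\in\Pi^*$ put $w_m(x)=\kappa_m\nu(x)/\mu_m(x)$, where $\kappa_m$ makes these weights sum to one. They are Lipschitz in $m$, and $\kappa_m,w_m(x)\ge c$. Fix $v\in\Delta(U_*)$ and define
\[
Z(\pi)=\min_{m\in\Pi^*}\Big\{\sum_xw_m(x)|\pi(x)-v|^2+|\pi-m|^2\Big\}.
\]
The constants below do not depend on $v$. Write $r=\max_x|\pi(x)-v|$ and $\sigma=\max_{x,y}|\pi(x)-\pi(y)|$. Then $cr^2\le Z(\pi)\le Cr^2$, the upper bound coming from the constant policy with row $v$.

Let $m$ attain $Z(\pi)$. The projection inequality, followed by comparison with the competitor $\pi^\circ$, gives
\[
|m-\pi^\circ|^2\le|\pi-m|^2-|\pi-\pi^\circ|^2\le\sum_x(w_{\pi^\circ}-w_m)(x)\,|\pi(x)-v|^2\le C|m-\pi^\circ|\,r\sigma.
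\]
The last step holds because the differences of weights sum to zero, and the numbers $|\pi(x)-v|^2$ differ by at most $2r\sigma$. Hence $|\pi-m|\le C(r\sigma+f(\pi))$.

Now take $\pi=\pi_t$ and use this $m$ as a competitor for $Z(\pi_{t+1})$. By \eqref{eq:slow}, $\E_tZ(\pi_{t+1})\preceq Z(\pi_t)+2b_t\Gamma_t$, where
\[
\Gamma_t=\sum_xw_m(x)\mu_\pi(x)\,(\tilde T\pi-\pi)(x)\cdot(\pi(x)-v)+H(\pi)\cdot(\pi-m).
\]
The rows of $\tilde T\pi-\pi$ have norm at most $\sigma$. So replacing $\mu_\pi$ by $\mu_m$ and dropping the last term changes $\Gamma_t$ by at most $C\sigma|\pi-m|$. What is left is
\[
\kappa_m\sum_x\nu(x)(\tilde T\pi-\pi)(x)\cdot(\pi(x)-v)=-\frac{\kappa_m}2\sum_{x,y}\nu(x)\tilde T_{xy}|\pi(x)-\pi(y)|^2\le-c\sigma^2,
\]
by stationarity of $\nu$ and irreducibility. Therefore $\Gamma_t\le(Cr-c)\sigma^2+Cf(\pi_t)$.

It follows that there is $\zeta>0$, independent of $v$, such that $\Gamma_t\le Cf(\pi_t)$ whenever $Z(\pi_t)<\zeta$. Since $\sum_tb_tf(\pi_t)<\infty$, the sequence $\hat Z_t=\min\{Z(\pi_t),\zeta\}$ satisfies $\E_t\hat Z_{t+1}\preceq\hat Z_t$. By (RS) it converges almost surely, simultaneously for all $v$ in a countable dense subset of $\Delta(U_*)$. Passing to the constant limit point shows that $\lim_t\hat Z_t\le C|v-v_\infty|^2$. For $v$ near $v_\infty$ this is below $\zeta$, and so
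\[
\limsup_t\,\max_x|\pi_t(x)-v|\le C|v-v_\infty|.
\]
Letting $v\to v_\infty$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:iff}
In the setting of Theorem~\ref{thm:main}, the following hold almost surely.
\begin{enumerate}
\item[A)] If some optimal policy is constant, both conclusions of Claim~\ref{cl} hold for every $\epsilon>0$, and $\pi_\infty$ is maximally robust against every kernel $T$.
\item[B)] Otherwise, the printed conclusion fails for every $\epsilon>0$. The constrained conclusion fails if some constant policy is $\epsilon$-optimal, and it fails for every $\epsilon>0$ if $\mu_\pi$ does not depend on $\pi$.
\end{enumerate}
\end{corollary}
\begin{proof}
Local optima of $J$ are global by Proposition~\ref{prop:sharp}(ii), so $\Theta'=\Pi$. The loss $K_{\tilde T}\ge0$ vanishes exactly on $\overline\Pi$. Statement A) now follows from Theorems~\ref{thm:inc} and~\ref{thm:main}. In B) we have $K_{\tilde T}(\pi_\infty)>0$, which gives the first two assertions. For the third, take $\overline\pi\in\overline\Pi$. The policy $(1-s)\pi_\infty+s\overline\pi$ has loss $(1-s)^2K_{\tilde T}(\pi_\infty)$, and it is $\epsilon$-optimal for small $s>0$.
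\end{proof}

\section{Considerations on Reducible Noise Generators}
Irreducible kernels are the finite-state examples proposed by \citet[Section 5]{JO}, but their hypothesis $\Pi_{\tilde T}=\overline\Pi$ also allows transient states. For $|U|\ge2$ it forces $\tilde T$ to have a single closed class $\mathcal R$, since otherwise absorption probabilities would give a non-constant fixed policy. With exact utility gradients, a shorter ending to the proof covers all such kernels.

\begin{corollary}\label{cor:red}
Let $\Pi_{\tilde T}=\overline\Pi$ and $G_t=\nabla J(\pi_t)$, and let Assumptions~\ref{as:erg} and~\ref{as:rates} hold. Then \eqref{eq:tab} converges almost surely to a point of $S$. If the reward is zero, this point is a constant policy.
\end{corollary}
\begin{proof}
We may assume $|U|\ge2$. Put $U_*=\bigcap_{x\in\mathcal R}U_x$. Every state leads to all of $\mathcal R$, so if $U_*$ is empty, Proposition~\ref{prop:max} gives $M=0$ as before.

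Otherwise, for $v\in\Delta(U_*)$, the map $\proj_{\Pi^*}\tilde T$ preserves the set of optimal policies equal to $v$ on $\mathcal R$. By Brouwer's theorem this set contains some $p^v\in S$. For zero reward, take $p^v$ constant. Proposition~\ref{prop:max} gives a limit point that equals some $v'\in\Delta(U_*)$ throughout $\mathcal R$.

Let $r_t=\max_{x\in\mathcal R}|\pi_t(x)-v'|$. For $x\in\mathcal R$, the vector $\pi_t(x)+b_tH_t(x)$ is an average of rows indexed by $\mathcal R$. With Proposition~\ref{prop:sharp}(iii), this gives the pathwise bound
\[
r_{t+1}^2\le r_t^2+C\big(a_tf(\pi_t)+a_t^2+b_t^2\big).
\]
The errors are summable and $\liminf_tr_t=0$, so $r_t\to0$. Proposition~\ref{prop:max} with $p=p^{v'}$ now gives $M=0$.
\end{proof}
For zero reward the rates $a_t$ play no role, and we recover the first half of the original argument: the tabular robustness update alone converges to a constant policy.

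The last sentence of Theorem~\ref{thm:main} does need irreducibility. Take two states with uniform transitions, both observed as state $2$, and reward only $u_1$ in state $1$. The constant policy $(1,1)$ is optimal. With exact gradients, however, $z_1\to1$ while $z_2$ never moves.

\section{Discussion}
\paragraph{The Limit of LRPG} Two mechanisms separate tabular LRPG from Claim~\ref{cl}. First, the multiplier can only increase the weight of the utility gradient, which already dominates. The limit is therefore exactly optimal, and the tolerance $\epsilon$ is never traded for robustness. Second, the robustness update treats the disturbed policy as a fixed target. The limit is the optimal policy nearest to that target, and it need not minimise $K_{\tilde T}$ even on $\Pi^*$. These are asymptotic statements, and they do not contradict the finite-time experiments of \citet{JO}.

\paragraph{Shortcomings and Contributions} We have not proved the original convergence theorem, because it is false. Its replacement is restricted to tabular policies, the objective $K_1=J$, and gradient estimates and rates as in Assumption~\ref{as:rates}. It says nothing about neural policies or surrogate objectives. For reducible kernels with noisy utility gradients, we prove convergence of the utility but not of the policy. In the setting of Theorem~\ref{thm:main}, the convergence and utility guarantees of LRPG hold in full, the latter with zero tolerance, and convergence of the underlying algorithm no longer has to be assumed.

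\end{document}
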